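# Near-Optimal Pointwise Convergence and Logarithmic Regret in Differential Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential reinforcement learning seeks a Hamiltonian update map from scalar scores observed along the learner's own trajectories. For networks with bounded weights, Nguyen and Bajaj gave a pointwise guarantee that uses $O(\epsilon^{-(2d+4)})$ episodes and deteriorates exponentially with the horizon. Under an added convexity condition they obtained $O(\epsilon^{-6})$ episodes and regret $O(K^{5/6})$. We prove a pointwise bound in terms of the metric entropy of the hypothesis space, with no convexity condition. For networks with $P$ parameters and terminal time $T$, it needs $O(P\epsilon^{-1}(T+\log(P/\epsilon)))$ episodes, and the regret is logarithmic in $K$. For networks of unlimited width, it needs $\tilde O(\epsilon^{-4})$ episodes, and the regret is $\tilde O(K^{3/4})$ in every dimension. For entropy of order $t^{-\nu}$, it needs $\tilde O(\epsilon^{-\max\{2\nu,\nu+1\}})$ episodes, and we prove matching lower bounds when $d\ge\max\{6,2\nu\}$. We assume that the time step is below the reciprocal of the Hessian bound, and we show that this threshold is sharp.

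## 1 Introduction

When reinforcement learning (RL) is used in scientific computing, every reward costs a simulation, and the whole trajectory must be accurate. The Differential RL framework of Nguyen and Bajaj [1] is designed for this situation. A policy is a map $G_h=\mathrm{Id}+\Delta S\nabla h$ on phase space. The target is the map $G$ generated by an unknown score $g$. The learner sees values of $g$ where its policy goes, and never sees a gradient.

The main theorem of [1] (Theorem 3.2 there) concerns their stage-wise algorithm dfPO. If every stage has enough samples to reach gradient error $\epsilon$, the expected error after $j$ steps is at most $jL^j\epsilon/(L-1)$, where $L$ is a Lipschitz constant. They bound the samples per stage by $O(\epsilon^{-(2d+4)})$ for bounded networks, and by $O(\epsilon^{-6})$ when the differences $h-g$ are also weakly convex and linearly bounded. The resulting regret bounds are $O(K^{(2d+3)/(2d+4)})$ and $O(K^{5/6})$. We know of no better bounds for this model. Their cost has two sources:

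1. **Passing from values to gradients:** the analysis looks for a sample in a small cone near each point, which brings the dimension into the exponent.
2. **Compounding of errors:** the one-step accuracy must be exponentially small in the horizon, and the sample size is polynomial in its inverse.

We handle the first by a sublevel-set estimate: a smooth function is rarely both small and steep. We handle the second by drawing each policy at random among the hypotheses that fit the data. If two independent draws stray from the true trajectory, then one is likely to be refuted on the trajectory of the other. For finite networks, the amplification of errors then enters only through a logarithm.

| Hypothesis space | Episodes for error $\epsilon$ | Regret at fixed horizon |
|---|---|---|
| Bounded networks [1] | $O(\epsilon^{-(2d+4)})$ | $O(K^{(2d+3)/(2d+4)})$ |
| Weakly convex subclass [1] | $O(\epsilon^{-6})$ | $O(K^{5/6})$ |
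| Bounded networks, $P$ parameters | $O(P\epsilon^{-1}(T+\log(P/\epsilon)))$ | $O(P\log(PK))$ |
| Any width, analytic activation | $O(\epsilon^{-1}(T+\log(1/\epsilon))^{d+1})$ | $O(\log^{d+1}K)$ |
| Any width, $C^2$ activation | $\tilde O(\epsilon^{-4})$ | $\tilde O(K^{3/4})$ |

**Contributions.**

1. We prove a pointwise convergence theorem for arbitrary smooth hypothesis spaces, which gives the last three rows of the table. In the two rows that display $T$, the exponential dependence on the horizon is gone.
2. We show that the rate in the last row needs no randomization. Any network that fits the past scores attains it.
3. We prove lower bounds that match the general theorem up to logarithms at fixed horizon.

**Organization.** Section 2 gives the model and the algorithm. Section 3 states the convergence, regret and lower bounds. Section 4 discusses earlier work. Complete proofs are in the Appendix.

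## 2 Differential reinforcement learning

### 2.1 Problem formulation

Let $d$ be even and let $S=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. An episode has $H\ge2$ points, the time step is $\Delta$, and $T=H\Delta$. For a function $h$ and a starting point $X\sim\rho_0$, write
$$G_h=\mathrm{Id}+\Delta S\nabla h,\qquad x_j^h=G_h^{(j)}(X),\qquad G=G_g .$$

We use the environment of [1, Definition 2.1]. In episode $k$ the learner picks $h_k$ from a known space $\mathcal H$. A fresh $X$ is drawn, and the learner receives the points $x_j^{h_k}$ and their scores for $0\le j\le H-1$. Both $g$ and $\rho_0$ are unknown. We measure the error by
$$\mathrm{Err}(h)=\mathbb E_X\max_{0\le j\le H-1}\|x_j^h-x_j^g\|,$$
which dominates each of the per-step errors bounded in [1].

Let $\Omega$ be a closed cube with side $\ell$ and diameter $D$. We assume the following.

- **(A1)** $\mathcal H$ is uniformly bounded on $\Omega$. Each $h\in\mathcal H\cup\{g\}$ is $C^2$, with $\|\nabla h\|\le B$ and $\|\nabla^2h\|_{\rm op}\le M$ on $\Omega$. Almost surely $x_j^h\in\Omega$ for $j\le H-1$.
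- **(A2)** $\rho_0$ is a bounded density, and $M\Delta<1$.
- **(A3)** Some member of $\mathcal H$ is within $\zeta$ of $g$ uniformly on $\Omega$. Each reported score is within $\zeta$ of the value of $g$.

The analysis in [1] takes exact scores and a realizable target, which is the case $\zeta=0$. The condition $M\Delta<1$ is not stated there. However, [1] proves its gradient estimates for points drawn from $\rho_0$ and applies them at later steps, which requires those steps to be nondegenerate. Proposition 3.6 shows that the condition cannot be dropped.

**Definition 2.1.** Let $N(t)$ be the least number of cells in a partition of $\mathcal H$ into sets of diameter at most $t$ in the sup norm on $\Omega$. The *entropy* of $\mathcal H$ is $\mathcal E(t)=1+\log N(t)$.

We use three constants:
$$M_1=\max\{M,B/\ell\},\qquad \kappa=\frac{\ell^d\|\rho_0\|_\infty}{(1-M^2\Delta^2)^{dH/2}},\qquad \Gamma=26\,d\,Te^{3MT}\sqrt{\kappa M_1}.$$
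Any known upper bound may stand in for $\|\rho_0\|_\infty$. If $M\Delta\le1/2$, then $\log\kappa\le\log(\ell^d\|\rho_0\|_\infty)+dM^2T\Delta$. Hence
$$\log\Gamma\le C(1+T),\tag{1}$$
where $C$ does not depend on $H$ or $\Delta$.

### 2.2 Randomized differential policy optimization

Choose $t_0>0$ and an integer $m\ge0$, and put $t_i=2^{-i}t_0$ for $0\le i\le m$. For each $i$, fix a partition attaining $N(t_i)$, and call its sets the *level-$i$ cells*. For a finitely supported distribution $\pi$ on $\mathcal H$, let $\pi^i$ be the induced distribution on level-$i$ cells. With $\mathrm{Ent}$ denoting Shannon entropy, define
$$F(\pi)=\sum_{i=0}^m w_i\,\mathrm{Ent}(\pi^i),\qquad w_0=D,\qquad w_i=\frac\Gamma2\sqrt{\frac{Kt_i}{\mathcal E(t_i)}}\quad(i\ge1).$$

**Algorithm 1 (randomized dfPO).**

1. Let $\mathcal V_1$ contain one function from each level-$m$ cell.
2. For $k=1,\dots,K$:
   - Let $\pi_k$ maximize $F$ among distributions on $\mathcal V_k$, and draw $h_k\sim\pi_k$.
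   - Run $G_{h_k}$ for one episode, obtaining points $x_j$ and scores $y_j$.
   - Set $\mathcal V_{k+1}=\{h\in\mathcal V_k:\ |h(x_j)-y_j|\le3t_m\text{ for all }j\}$.
3. Output $h_k$ for a uniformly random $k\in\{1,\dots,K\}$.

For $m=0$ the algorithm draws a surviving hypothesis uniformly. As in dfPO, every policy is stationary and comes from $\mathcal H$, and no trajectory is restarted.

### 2.3 Application to neural networks

Fix a depth, a bound $b$ and an activation $\sigma\in C^2(\mathbb R)$. In a *bounded network*, each hidden unit applies $\sigma$ to an affine function of the previous layer, and the output is affine. The weights and bias of each unit have total absolute value at most $b$. For a fixed architecture, this amounts to bounding the individual weights.

By the chain rule, these networks satisfy the bounds on values and derivatives in (A1), with constants independent of the width. We consider three kinds of hypothesis space, whose entropies for $t\le1$ are bounded in Appendix A.

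- **(N1)** One architecture with $P$ parameters: $\mathcal E(t)\le CP\log(eP/t)$.
- **(N2)** Arbitrary widths, with $\sigma$ real analytic (such as tanh, softplus or GELU): $\mathcal E(t)\le C\log^{d+1}(e/t)$.
- **(N3)** Arbitrary widths, with any $\sigma\in C^2$: $\mathcal E(t)\le Ct^{-2}\log^2(e/t)$.

The last bound holds for every class that satisfies (A1) and has Rademacher complexity $O(n^{-1/2})$ on all sets of $n$ points. It therefore covers both settings of [1].

## 3 Theoretical analysis

We first bound the pointwise error and derive sample sizes. We then turn to regret and to lower bounds.

### 3.1 Pointwise convergence and sample complexity

**Pointwise convergence.** Our main result is the following.

**Theorem 3.1.** Assume (A1)–(A3) with $\zeta\le t_m$. Algorithm 1 satisfies
$$\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{Err}(h_k)\ \le\ \frac{2D\,\mathcal E(t_0)}K+2\Gamma\sum_{i=1}^m\sqrt{\frac{t_i\,\mathcal E(t_i)}K}+2\Gamma\sqrt{t_m}.\tag{2}$$

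*Proof outline.* Besides $h_k$, draw a second function $\tilde h_k\sim\pi_k$ that is never played. The errors of the two policies are controlled by the gradient error of each along the trajectory of the other (Lemma B.3). By symmetry, it suffices to consider $\tilde h_k$ along the observed trajectory. The observed points have bounded densities (Lemma B.1), so gradient errors produce value errors (Lemma B.2). A value error above $5t_i$ eliminates the whole level-$i$ cell of $\tilde h_k$, and the total eliminated mass is bounded by the entropy (Lemma B.4). Appendix B gives the full proof.

**Sample complexity.** With $m=0$ and $t_0=(\epsilon/4\Gamma)^2$, the right side of (2) is at most $\epsilon$ once $K\ge4D\mathcal E(t_0)/\epsilon$. Thus the exponential factor in $\Gamma$ affects only the scale at which the entropy is evaluated.

**Corollary 3.2.** Assume (A1)–(A3) with $\zeta=0$ and $M\Delta\le1/2$. Let $\epsilon,\delta\in(0,1/2)$. Using $O(K_\epsilon\log(1/\delta))$ episodes in total, one can find $\hat h\in\mathcal H$ with $\mathrm{Err}(\hat h)\le\epsilon$ with probability at least $1-\delta$, where:

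1. $K_\epsilon=P\epsilon^{-1}(T+\log(P/\epsilon))$ for (N1);
2. $K_\epsilon=\epsilon^{-1}(T+\log(1/\epsilon))^{d+1}$ for (N2);
3. $K_\epsilon=\epsilon^{-4}\log^4(1/\epsilon)$ for (N3);
4. $K_\epsilon=\epsilon^{-\max\{2\nu,\nu+1\}}$ if $\mathcal E(t)\le Ct^{-\nu}$ for $t\le1$, with an extra factor $\log^2(1/\epsilon)$ when $\nu=1$.

In cases 1 and 2 the implied constants do not depend on $H$, $\Delta$ or $T$. In cases 3 and 4 they depend on these quantities only through an upper bound on $T$.

Exact scores are not essential, since Theorem 3.1 only asks for $\zeta\le t_m$. In cases 1 and 2, it is enough to report $O(T+\log(1/\epsilon))$ bits of each score.

Algorithm 1 maintains a large set of hypotheses. The next theorem needs only one fitted network per episode. It also replaces the factor $jL^j/(L-1)$ of [1] by a geometric sum.

**Theorem 3.3.** Assume (A1), (A2), $g\in\mathcal H$ and the entropy bound in (N3). Let $G$ be $L$-Lipschitz on $\Omega$, with $L\ge1$. Let $h_k\in\mathcal H$ be any measurable choice, based on earlier episodes, with $|h_k-g|\le K^{-1/2}$ at all points visited in those episodes. Then for $1\le j\le H-1$,
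$$\frac1K\sum_{k=1}^K\mathbb E\max_{j'\le j}\|x_{j'}^{h_k}-x_{j'}^g\|\le C\Delta\,(1+L+\dots+L^{j-1})\,\frac{\log^{7/4}(eK)}{K^{1/4}}.$$
Here $C$ depends only on $d$, $M_1$, $\kappa$, the diameter of $\mathcal H$ and the constant in (N3).

### 3.2 Regret bound analysis

As in [1], take the trajectory of $G$ as the benchmark, and let the reward $r$ be $L_r$-Lipschitz on phase space. Then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\sum_{j=0}^{H-1}\big(r(x_j^g)-r(x_j^{h_k})\big),$$
where both trajectories in the $k$-th term begin at the starting point of episode $k$.

**Corollary 3.4.** Let $K\ge2$. In the four cases of Corollary 3.2, Algorithm 1 with suitable scales has expected regret at most $L_rH$ times, respectively,
$$O\big(P(T+\log(PK))\big),\qquad O\big((T+\log K)^{d+1}\big),\qquad O(K^{3/4}\log K),\qquad \tilde O\big(K^{1-1/\max\{2\nu,\nu+1\}}\big).$$

*Proof.* The expected regret is at most $L_rH\sum_k\mathbb E\,\mathrm{Err}(h_k)$. We bound this sum by $K$ times the right side of (2).

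For (N1) and (N2), take $m=0$ and $t_0=\min\{1,(\Gamma K)^{-2}\}$. The sum is at most $2D\mathcal E(t_0)+2$, and (1) gives the claim.

For (N3), take $t_0=1$ and $t_m\asymp K^{-1/2}$. The sum over $i$ is dominated by its last term, so (2) is $O(K^{-1/4}\log K)$.

For $\nu\ge1$, take $t_0=1$ and $t_m\asymp K^{-1/\nu}$. Then (2) is $O(K^{-1/(2\nu)})$, with an extra factor $\log K$ when $\nu=1$.

For $\nu<1$, take $t_0=K^{-1/(\nu+1)}$ and $t_m\le K^{-2}$. The sum over $i$ is now dominated by its first term, so (2) is $O(K^{-1/(\nu+1)})$. ∎

### 3.3 Lower bounds

Call a learner *proper* if all its episodes use policies $G_h$ with $h\in\mathcal H$. Both dfPO and Algorithm 1 are proper. The following bounds hold already for the first step of the trajectory.

**Theorem 3.5.** Let $T\le1$. In each case below, and for all sufficiently large $K$, there is a class $\mathcal H$ with the stated entropy for $t\le1$ and with the following property. For every learner of the stated kind that runs $K$ episodes and outputs a map $\hat G$, there are $g\in\mathcal H$ and a continuous density $\rho_0\le C$ for which $\mathbb E\|\hat G(X)-G(X)\|$ is at least the stated error.

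| Case | Range | Entropy at most | Learner | Error |
|---|---|---|---|---|
| (a) | $0<\nu\le d/2$ | $Ct^{-\nu}$ | any | $c\Delta(HK)^{-1/(2\nu)}$ |
| (b) | $0<\nu\le1$, $d\ge6$ | $Ct^{-\nu}$ | proper | $c\Delta(K\log K)^{-1/(\nu+1)}$ |
| (c) | $P\ge2$, $K\ge P^2$, $d\ge6$ | $CP\log(e/t)$ | proper | $c\Delta P/K$ |

These instances satisfy (A1)–(A3) with $\Omega=[-2,4]^d$, $B=M=1$ and $\zeta=0$. The constants depend only on $d$ and $\nu$. In case (a) with $\nu=2$, the class has Rademacher complexity at most $C/\sqrt n$ on any $n$ points.

So the exponent $\max\{2\nu,\nu+1\}$ is optimal for proper learners when $d\ge\max\{6,2\nu\}$. Larger values of $\nu$ add nothing, because (A1) already implies $\mathcal E(t)=O(t^{-d/2})$ [2]. For $d\ge4$, the exponent $4$ is the best that follows from a Hessian bound and a Rademacher bound of order $n^{-1/2}$ on $\mathcal H$.

**Proposition 3.6.** Let $d=2$, $H=3$ and $\gamma>0$. There is a two-element class satisfying (A1), with a bounded continuous $\rho_0$ and $M\Delta\le1+\gamma$, whose members have different trajectories from every starting point but give identical exact observations to every proper learner.

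The restriction on $\Delta$ disappears if the learner may perturb its steps slightly (Remark B.5).

## 4 Related works

**Learning Hamiltonian systems.** The model and the program of turning value estimates into pointwise trajectory estimates are due to Nguyen and Bajaj [1]. Kernel methods for Hamiltonian systems [3, 4] have error bounds, but they observe the true vector field or true trajectories. Our learner observes neither. For a fixed analytic parametrization with exact values, Sontag [5] showed that $2P+1$ generic experiments identify the function. That special case is therefore already understood. His argument does not cover $C^2$ activations, unlimited width or inexact scores.

**Regret bounds.** Playing a randomly drawn plausible model is the idea of Thompson sampling [6], and the case $m=0$ resembles randomized halving [7]. Multiscale covers give entropy bounds in contextual search [8], realizable online regression [9] and learning from demonstrations [10]. In those problems the inputs come from outside the learner. Here the policy generates them, and the loss depends on iterates of an unobserved gradient.

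Weighted sums of entropies across scales appear in [11], and Lemma B.4 is an instance of the Pythagorean inequality for entropy projections [12]. Theorem 3.3 uses the coverability potential of [13], and follows the approach of [14] to empirical risk minimization with smoothed data.

**Values and gradients.** The one-dimensional estimate in Lemma B.2 is a case of the theorem of Ghisi and Gobbino [15] on roots of smooth functions. We include a short proof with explicit constants. The lower bounds use the standard hypercube method and the standard polynomial construction of limited independence.

## 5 Conclusion

We bounded the pointwise error in Differential RL by the metric entropy of the hypothesis space. For finite networks, the number of episodes is nearly linear in $1/\epsilon$ and linear in the terminal time, and the regret is logarithmic. For unlimited width, the regret is $\tilde O(K^{3/4})$ without convexity. It remains open whether logarithmic regret can be attained efficiently, and whether the linear dependence on $T$ is necessary.

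## Appendix A. Basic entropy estimates

These estimates are standard. Constants depend on $\Omega$, $b$, $\sigma$ and the depth. By induction over the layers, all preactivations lie in a fixed compact interval $I$.

**Lemma A.1.** The entropy bounds (N1)–(N3) hold.

*Proof.* (N1) Suppose the parameters of two bounded networks differ entrywise by at most $\eta$. The coefficients of each unit then differ by at most $P\eta$ in $\ell_1$ norm. By induction over the layers, the outputs differ by at most $CP\eta$. It remains to split $[-b,b]^P$ into cubes of side $t/(CP)$.

(N2) The activation extends holomorphically, with bounded derivative, to a complex neighborhood of $I$. By induction, a small complex change $\eta$ in the input changes each preactivation by at most $C\|\eta\|$. So all the networks extend to a common complex neighborhood of $\Omega$, with a common bound.

Split $\Omega$ into a fixed number of small cubes. By Cauchy's estimates, Taylor polynomials of degree $O(\log(e/t))$ approximate each network within $t/4$ on these cubes. They have $O(\log^d(e/t))$ coefficients in total. Rounding each to $O(\log(e/t))$ bits adds an error of at most $t/4$. This is the argument of [2].

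(N3) The rules for absolutely convex hulls and Lipschitz compositions [16], applied once per layer, bound the Rademacher complexity on any $n$ points by $C/\sqrt n$. A set shattered with margin $t$ has Rademacher complexity at least $t$. So the fat-shattering dimension at scale $t$ is $O(t^{-2})$.

We now use [17, Lemma 3.5]: a class of $[0,1]$-valued functions with fat-shattering dimension $v$ at scale $t/4$ has, on any $n$ points, a sup-norm $t$-cover of log-size $O((1+v)\log^2(en/t))$. Apply this, after rescaling, to a grid of spacing $ct$, for which $n=O(t^{-d})$. The gradient bound extends the cover from the grid to $\Omega$. ∎

## Appendix B. Proofs of the results in Section 3

Let $\lambda$ be the uniform probability measure on $\Omega$.

### B.1 Supporting lemmas

The first lemma uses the Hamiltonian structure: each step can shrink volume only at second order in $\Delta$.

**Lemma B.1.** For each fixed $h\in\mathcal H$ and $j\le H-1$, the point $x_j^h$ has density at most $\kappa$ with respect to $\lambda$.

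*Proof.* On $\Omega$ we have $\|G_h(x)-G_h(y)\|\ge(1-M\Delta)\|x-y\|$, so $G_h$ is injective. Let $A=\nabla^2h(x)$. Since $A^\top=A$ and $S^\top=-S$,
$$\det(I+\Delta SA)=\det(I-\Delta AS)=\det(I-\Delta SA).$$
Therefore
$$\det(I+\Delta SA)^2=\det\big(I-\Delta^2(SA)^2\big)\ge(1-M^2\Delta^2)^d,$$
because every singular value of $I-\Delta^2(SA)^2$ is at least $1-M^2\Delta^2$. By change of variables, each step multiplies the density bound by at most $(1-M^2\Delta^2)^{-d/2}$. ∎

**Lemma B.2.** Let $f=h-g$ for a random $h\in\mathcal H$. Let $Y$ have conditional density at most $\kappa$ with respect to $\lambda$, given $f$. If $|f(Y)|\le t$ on an event $E$, then
$$\mathbb E\big[\|\nabla f(Y)\|\mathbf 1_E\big]\le C_0\sqrt{t\,\mathbb P(E)},\qquad C_0=8d\sqrt{\kappa M_1}.$$

*Proof.* Fix $f$ and $v>0$. Let $\varphi$ be the restriction of $f$ to an axis-parallel segment of length $\ell$ in $\Omega$. Then $|\varphi'|\le2B$ and $|\varphi''|\le2M$. We bound the length of the set $R=\{(\varphi')^2>v^2|\varphi|\}$.

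Let $J$ be a component of $\{\varphi'\ne0\}$, and put $u_J=\sup_J|\varphi'|$. For $u>0$, the set $R\cap J\cap\{u/2<|\varphi'|\le u\}$ is mapped injectively by $\varphi$ into $[-u^2/v^2,u^2/v^2]$. By change of variables, its length is at most $4u/v^2$. Summing over $u=u_J,u_J/2,\dots$ gives $|R\cap J|\le8u_J/v^2$.

If $\varphi'$ has a zero, then it vanishes at an endpoint of every $J$, so $u_J\le2M|J|$. Otherwise there is one component, and $u_J\le2B$. In both cases $\sum_Ju_J\le2M_1\ell$, and so $|R|/\ell\le16M_1/v^2$.

Set $W=\|\nabla f\|/\sqrt{|f|}$, with $0/0=0$. If $W>v$, then $(\partial_af)^2>v^2|f|/d$ for some coordinate $a$. Fubini's theorem and a union bound give $\lambda(W>v)\le16d^2M_1/v^2$. Hence $\mathbb P(W(Y)>v)\le C_0^2/(4v^2)$. In particular $W(Y)$ is finite almost surely, and
$$\mathbb E[W(Y)\mathbf 1_E]\le\int_0^\infty\min\Big\{\mathbb P(E),\frac{C_0^2}{4v^2}\Big\}\,dv=C_0\sqrt{\mathbb P(E)}.$$
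Finally, $\|\nabla f(Y)\|\le\sqrt t\,W(Y)$ almost surely on $E$. ∎

**Lemma B.3.** For $h,\tilde h\in\mathcal H$ and a common starting point, let
$$A(h,\tilde h)=\Delta\sum_{j=0}^{H-2}\|\nabla(\tilde h-g)(x_j^h)\|.$$
Then $\max_j\|x_j^h-x_j^g\|\le e^{3MT}\big(A(h,\tilde h)+A(\tilde h,h)\big)$.

*Proof.* Put $e_j=\|x_j^h-x_j^g\|$ and $\tilde e_j=\|x_j^{\tilde h}-x_j^g\|$. We have
$$x_{j+1}^h-x_{j+1}^g=G_h(x_j^h)-G_h(x_j^g)+\Delta S\nabla(h-g)(x_j^g).$$
The map $G_h$ is $(1+M\Delta)$-Lipschitz, and $\nabla(h-g)$ is $2M$-Lipschitz. Therefore
$$e_{j+1}\le(1+M\Delta)e_j+2M\Delta\,\tilde e_j+\Delta\|\nabla(h-g)(x_j^{\tilde h})\|.$$
Adding the same inequality with $h$ and $\tilde h$ exchanged gives
$$e_{j+1}+\tilde e_{j+1}\le(1+3M\Delta)(e_j+\tilde e_j)+\Delta\|\nabla(h-g)(x_j^{\tilde h})\|+\Delta\|\nabla(\tilde h-g)(x_j^h)\|.$$
Iterate from $e_0=\tilde e_0=0$, and use $(1+3M\Delta)^H\le e^{3MT}$. ∎

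**Lemma B.4.** Assume $\zeta\le t_m$. Let $q_{k,i}$ be the $\pi_k$-mass of the level-$i$ cells that do not meet $\mathcal V_{k+1}$. In every run of Algorithm 1, the sets $\mathcal V_k$ are nonempty and
$$\sum_{k=1}^K\sum_{i=0}^mw_iq_{k,i}\le\sum_{i=0}^mw_i\,\mathcal E(t_i).$$

*Proof.* By (A3), some member of $\mathcal V_1$ is within $t_m+\zeta$ of $g$. It fits every score within $t_m+2\zeta\le3t_m$, so it is never removed. Define $\pi_{K+1}$ in the same way as the other $\pi_k$.

Write $\pi=\pi_k$ and $\bar\pi=\pi_{k+1}$. Both are distributions on $\mathcal V_k$, and $\pi$ maximizes $F$ there. So the right derivative of $\theta\mapsto F((1-\theta)\pi+\theta\bar\pi)$ at $0$ is nonpositive. This derivative would be $+\infty$ if some $\bar\pi^i$ charged a cell that $\pi^i$ does not. Hence no such cell exists, and the derivative equals
$$-\sum_iw_i\sum_{\mathcal C}\big(\bar\pi^i(\mathcal C)-\pi^i(\mathcal C)\big)\log\pi^i(\mathcal C)=F(\bar\pi)-F(\pi)+\sum_iw_i\,\mathrm{KL}(\bar\pi^i\|\pi^i).$$
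The support of $\bar\pi^i$ has $\pi^i$-mass at most $1-q_{k,i}$. By Jensen's inequality,
$$\mathrm{KL}(\bar\pi^i\|\pi^i)\ge-\log(1-q_{k,i})\ge q_{k,i}.$$
Thus $\sum_iw_iq_{k,i}\le F(\pi_k)-F(\pi_{k+1})$. Sum over $k$, and use $0\le F\le\sum_iw_i\mathcal E(t_i)$. ∎

### B.2 Proof of Theorem 3.1

Given the history before episode $k$, draw $\tilde h_k\sim\pi_k$ independently of $h_k$ and of that episode. Take $k$ uniform on $\{1,\dots,K\}$ and independent of everything else. Write $h=h_k$ and $\tilde h=\tilde h_k$, and start all trajectories at the starting point of episode $k$. Define
$$Z=\max_j|(\tilde h-g)(x_j^h)|,\qquad\gamma_i=\mathbb P(Z>5t_i).$$

*Value errors.* Suppose $Z>5t_i$. Every function in the level-$i$ cell of $\tilde h$ then misses a reported score by more than $5t_i-t_i-\zeta\ge3t_m$. So this cell does not meet $\mathcal V_{k+1}$. Given $k$ and the earlier history, $\tilde h$ has law $\pi_k$ and is independent of $\mathcal V_{k+1}$. Hence $\gamma_i\le\mathbb E\,q_{k,i}$, and Lemma B.4 gives
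$$\sum_{i=0}^mw_i\gamma_i\le\frac1K\sum_{i=0}^mw_i\,\mathcal E(t_i).\tag{3}$$

*Trajectory errors.* The variables $A(h,\tilde h)$ and $A(\tilde h,h)$ have the same law. Trajectory errors never exceed $D$, and $u\mapsto\min\{D,u\}$ is subadditive. So Lemma B.3 gives
$$\mathbb E\,\mathrm{Err}(h)\le2\,\mathbb E\min\{D,e^{3MT}A(h,\tilde h)\}\le2D\gamma_0+2e^{3MT}\,\mathbb E\big[A(h,\tilde h)\mathbf 1_{Z\le5t_0}\big].$$

Split $\{Z\le5t_0\}$ into $\{Z\le5t_m\}$ and the events $\{5t_i<Z\le10t_i\}$ for $1\le i\le m$. The starting point is independent of $(h,\tilde h)$. By Lemma B.1, we may therefore apply Lemma B.2 on each of these events, with $f=\tilde h-g$ and $Y=x_j^h$. Summing over $j$, and using $\sqrt{10}\,C_0Te^{3MT}\le\Gamma$, we get
$$\tfrac12\,\mathbb E\,\mathrm{Err}(h)\le D\gamma_0+\Gamma\sum_{i=1}^m\sqrt{t_i\gamma_i}+\Gamma\sqrt{t_m}.\tag{4}$$

*Combining the scales.* For $i\ge1$, put $a_i=\frac\Gamma2\sqrt{t_i\mathcal E(t_i)/K}$. Then $a_i=w_i\mathcal E(t_i)/K$, and
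$$\Gamma\sqrt{t_i\gamma_i}=2\sqrt{a_iw_i\gamma_i}\le a_i+w_i\gamma_i.$$
By (3), the right side of (4) is at most $D\mathcal E(t_0)/K+2\sum_{i\ge1}a_i+\Gamma\sqrt{t_m}$. This proves (2). ∎

**Remark B.5 (arbitrary step size).** Suppose the learner adds an independent uniform perturbation from $[-a,a]^d$ after every step, and that perturbed trajectories stay in $\Omega$. The conclusion of Lemma B.1 then holds for every $\Delta$, with $\kappa=\max\{\ell^d\|\rho_0\|_\infty,(\ell/2a)^d\}$. This lemma was the only use of $M\Delta<1$.

In Lemma B.3, drive $h$ and $\tilde h$ with the same perturbations. The recursion gains a term $2a\sqrt d$, so (2) holds for the perturbed trajectories with an added term $2aH\sqrt d\,e^{3MT}$. Taking $a=e^{-3MT}/(HK)$ gives regret $O(L_rHP(T+\log(PHK)))$ for (N1) at every step size.

### B.3 Proof of Corollary 3.2

Let $\eta=\epsilon/48$. After $O(K_\epsilon)$ episodes, the output of Algorithm 1 has expected error at most $\eta$. In cases 1 and 2, take $m=0$ and $t_0=\min\{1,(\eta/4\Gamma)^2\}$, and use (1). In cases 3 and 4, use the scales from the proof of Corollary 3.4.

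We raise the confidence by the usual median argument. Run $n=\lceil8\log(2/\delta)\rceil$ independent copies, and call an output *good* if its error is at most $4\eta$. By the inequalities of Markov and Hoeffding, more than half of the outputs are good with probability at least $1-\delta/2$.

Collect $O((D/\eta)\log(n/\delta))$ fresh starting points. Let $\varrho(h,h')$ be the average of $\max_j\|x_j^h-x_j^{h'}\|$ over these points. This is a pseudometric, and the learner can compute it between any two outputs. By the multiplicative Chernoff bounds, with probability at least $1-\delta/2$, every output satisfies
$$\mathrm{Err}(h)\le4\eta\ \Rightarrow\ \varrho(h,g)\le8\eta,\qquad \varrho(h,g)\le24\eta\ \Rightarrow\ \mathrm{Err}(h)\le48\eta.$$

Select an output $\hat h$ within $\varrho$-distance $16\eta$ of more than half of the outputs. Any good output qualifies. The selected output is within $16\eta$ of a good one, so $\varrho(\hat h,g)\le24\eta$ and $\mathrm{Err}(\hat h)\le\epsilon$. ∎

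### B.4 Proof of Theorem 3.3

Put $f_k=h_k-g$. Take $t_0=\max\{1,\operatorname{diam}\mathcal H\}$, and choose $m$ with $K^{-1/2}\le t_m<2K^{-1/2}$. Fix a step $j$ and a level $i$. Let $Y_k$ be the $j$-th point of episode $k$. Let $\mu_k$ be its conditional density given $h_k$ and the earlier history. By Lemma B.1, $\mu_k\le\kappa$.

For a level-$i$ cell $\mathcal C$, let $R_{\mathcal C}=\{x:\inf_{h\in\mathcal C}|h(x)-g(x)|>t_m\}$. Since $(1-u)e^u\le1$, the process
$$\mathbf 1\{Y_1,\dots,Y_{k-1}\notin R_{\mathcal C}\}\,\exp\Big(\sum_{k'<k}\int_{R_{\mathcal C}}\mu_{k'}\,d\lambda\Big)$$
is a supermartingale starting at $1$. Let $R_k$ be the set $R_{\mathcal C}$ for the cell containing $h_k$. For this cell the indicator equals $1$, because $h_k$ fits the past data. Summing over cells and applying Jensen's inequality gives
$$\mathbb E\sum_{k'<k}\int_{R_k}\mu_{k'}\,d\lambda\le\log N(t_i).\tag{5}$$

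Let $U_k=\kappa+\sum_{k'<k}\mu_{k'}$. Since $u\le2\log(1+u)$ on $[0,1]$, we have pointwise
$$\sum_{k=1}^K\frac{\mu_k^2}{U_k}\le2\kappa\sum_{k=1}^K\log\frac{U_{k+1}}{U_k}\le2\kappa\log(1+K).$$
Also $\{|f_k|>2t_i\}\subseteq R_k$. The Cauchy–Schwarz inequality and (5) now give
$$\sum_k\mathbb P(|f_k(Y_k)|>2t_i)\le\Big(\mathbb E\sum_k\int\frac{\mu_k^2}{U_k}\,d\lambda\Big)^{1/2}\Big(\mathbb E\sum_k\int_{R_k}U_k\,d\lambda\Big)^{1/2}\le K\bar\gamma_i,$$
where $\bar\gamma_i=\sqrt{2\kappa(\kappa+\mathcal E(t_i))\log(1+K)/K}$.

Take $k$ uniform. Apply Lemma B.2 on $\{|f_k(Y_k)|\le2t_m\}$ and on the events $\{2t_i<|f_k(Y_k)|\le4t_i\}$ for $1\le i\le m$. This gives
$$\mathbb E\|\nabla f_k(Y_k)\|\le2C_0\Big(\sqrt{t_m}+\sum_{i=1}^m\sqrt{t_i\bar\gamma_i}\Big)\le CK^{-1/4}\log^{7/4}(eK).$$
Indeed, by (N3) each of the $O(\log(eK))$ terms is $O(K^{-1/4}\log^{3/4}(eK))$.

Finally,
$$\|x_{j+1}^{h_k}-x_{j+1}^g\|\le L\|x_j^{h_k}-x_j^g\|+\Delta\|\nabla f_k(x_j^{h_k})\|.$$
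Iterating gives a bound that is nondecreasing in $j$, since $L\ge1$. Taking expectations proves the theorem. ∎

### B.5 Proof of Theorem 3.5

Let $\phi$ be a smooth function with values in $[0,1]$, supported in the open unit cube. Let it equal $1$ on the concentric cube of half the side, which we call the *core*. For a cube with label $\alpha$, let $\phi_\alpha$ be the rescaled copy of $\phi$ on that cube. Write $s$ for the first coordinate, $p$ for its conjugate coordinate, and $z\in\mathbb R^{d-2}$ for the rest. The constant $c_0\le1/2$ is small and depends only on $d$.

We use bounded starting densities supported in $[-1/2,2]^d$. They can afterwards be made continuous by convolution with a narrow kernel. This preserves their bound and changes the law of $K+1$ starting points arbitrarily little in total variation. We may assume that $\hat G$ takes values in $\Omega$, so the loss is bounded and the lower bounds persist. All gradients below have norm at most $1$, so trajectories stay in $\Omega$ because $T\le1$.

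**Case (a).** Let $\rho_0$ be uniform on $[0,1]^d$. Split this cube into $Q=a^{-d}$ cubes of side $a=1/\lceil(2HK)^{1/d}\rceil$. Put $u=Q^{-1/(2\nu)}$. Then $u\le a$, because $2\nu\le d$. Let $\mathcal H$ consist of the functions
$$g_\omega(x)=c_0u^2\sin(s/u)\sum_\alpha\omega_\alpha\phi_\alpha(x),\qquad\omega\in\{-1,1\}^Q.$$
Since $u\le a$, their gradients and Hessians have norm at most $1$.

The class has diameter at most $u^2$. For $t<u^2$, we have $\log N(t)\le Q=u^{-2\nu}\le t^{-\nu}$. The maximal inequality for finite classes bounds the Rademacher complexity by $u^2\sqrt{2Q/n}$, which is $\sqrt{2/n}$ when $\nu=2$.

Draw $\omega$ uniformly. Each score depends on at most one sign, and there are $HK\le Q/2$ scores. Given the observations, at least $Q/2$ signs are therefore still uniform. At a point $x$ in the core of such a cube, the triangle inequality shows that the conditional expected error is at least $c_0\Delta u|\cos(s/u)|$.

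On a core, $s/u$ ranges over an interval of length at least $1/2$, so the mean of $|\cos(s/u)|$ is bounded below by an absolute constant. These cores have total volume at least $2^{-d-1}$. The error is thus at least $c\Delta u\ge c'\Delta(HK)^{-1/(2\nu)}$.

**Cases (b) and (c).** We hide the sign of a slope on a thin set that proper policies cannot leave.

*The class.* Let $n\ge2$ be an integer with $n^2\le4K$. Put $\tau=n/(4K)$, so that $\tau n\le1$. Choose a prime $q\in[n^2,2n^2]$. In $[0,1]^{d-2}$, take $q$ cubes with disjoint interiors and side $a=1/\lceil q^{1/(d-2)}\rceil$, labeled by $\alpha\in\mathbb F_q$. Since $d\ge6$, we have $a^{-2}\le4\sqrt q\le6n$. The cores have total volume at least $4^{-(d-2)}$.

Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Given polynomials $\psi_1,\psi_2,\dots$ over $\mathbb F_q$ of degree less than $n$, put
$$\xi_\alpha=\sum_{l\ge1}q^{-l}\psi_l(\alpha)\in[0,1].$$
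Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$, and supported in $(-1,1)$. Let $\mathcal H$ consist of all functions
$$g_{\beta,\xi}(s,p,z)=c_0\,\chi(s)\Big(\beta s+\tau\sum_\alpha\xi_\alpha\phi_\alpha(z)\Big),\qquad\beta\in\{-1,1\}.$$
Since $\tau a^{-2}\le6$, their gradients and Hessians have norm at most $1$. Fixing $\beta$ and $\psi_1,\dots,\psi_J$ leaves a set of diameter at most $\tau q^{-J}$. Hence
$$\mathcal E(t)\le2\quad(t\ge\tau),\qquad\mathcal E(t)\le2+n\log(2n^2\tau/t)\quad(t<\tau).\tag{6}$$

*The starting law.* With probability $1-\tau$, draw $s$ uniformly from $[1,2]$ and the other coordinates uniformly from $[0,1]$. All members of $\mathcal H$ vanish near such points.

With probability $\tau$, draw a *rare* point as follows. Choose $\alpha$ uniformly, $z$ uniformly in its core, and $p,U$ independently and uniformly in $[0,1]$. Set $s=\beta\tau(U-\xi_\alpha)/2$. The resulting starting density is at most $2\cdot4^{d-2}$. At a rare point,
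$$\big(s,\ g_{\beta,\xi}(X)\big)=\frac\tau2\,\big(\beta(U-\xi_\alpha),\ c_0(U+\xi_\alpha)\big).\tag{7}$$

From a rare point, every proper policy moves only $p$, and the score does not depend on $p$. From any other starting point, it does not move. So the observations are a function of the starting points, their scores and the learner's own randomness.

*Indistinguishability.* Draw $\beta$ and the polynomials independently and uniformly. By polynomial interpolation, any $n$ of the variables $\xi_\alpha$ are independent and uniform on $[0,1]$.

Condition on the test point being rare. Let $E$ be the event that fewer than $n$ training points are rare, and that all rare points, including the test point, have different labels $\alpha$. By Markov's inequality and a union bound,
$$\mathbb P(E^c)\le\frac{K\tau}n+\frac{(K\tau)^2}{2q}+\frac{K\tau}q\le\frac14+\frac1{32}+\frac18<\frac12.$$

Which points are rare, and their labels, are independent of $(\beta,\xi)$. Fix these choices so that $E$ holds. The pairs $(U,\xi_\alpha)$ of the rare points are then independent and uniform on $[0,1]^2$. Exchanging the two entries of every pair has the same effect in (7) as changing the sign of $\beta$. So $\beta$ is uniform given the training data and the test point.

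At the test point, $G$ changes $p$ by $-c_0\beta\Delta$. The conditional expected error is therefore at least $c_0\Delta$, and the overall expected error is at least
$$\frac{c_0\Delta\tau}2=\frac{c_0\Delta n}{8K}.$$

*Choice of $n$.* For (b), take $n=\lceil(K^\nu/\log K)^{1/(\nu+1)}\rceil$. For large $K$ this is admissible, and $n\log(2n^2)\le C\tau^{-\nu}$. Since $\log(\tau/t)\le(\tau/t)^\nu/\nu$, inequality (6) gives $\mathcal E(t)\le Ct^{-\nu}$. Also $n/K\ge(K\log K)^{-1/(\nu+1)}$.

For (c), take $n=P$. For $t<\tau\le1/n$, we have $2n^2\tau/t\le2/t^2$. So (6) gives $\mathcal E(t)\le CP\log(e/t)$. ∎

### B.6 Proof of Proposition 3.6

Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,3/2]$ and $\psi=1$ on $[2,\infty)$. On $\Omega=[-1,7]^2$, define
$$g_\pm(s,p)=-sp/\Delta\pm\eta\,s\,\psi(p).$$
For small $\eta>0$ we have $M\Delta\le1+\gamma$ and $\eta\Delta\le1$. Let $\rho_0$ be a continuous density supported in $[0,1]\times[1,3/2]$. The trajectory of $g_\pm$ is
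$$(s,p),\qquad(0,2p),\qquad(0,4p\mp\eta\Delta).$$
The two trajectories end at distance $2\eta\Delta$ from each other. Along either one, both functions take the values $-sp/\Delta$, $0$, $0$. ∎

## Appendix C. Limitations

Algorithm 1 works with a cover of $\mathcal H$, and we do not claim that it is computationally efficient. Theorem 3.3 avoids the cover but assumes, as [1] does, that the training problem can be solved accurately. We allow small bounded errors in the scores, but not noise of constant size.

In cases 3 and 4 of Corollary 3.2, the constants still grow exponentially with $T$. The lower bounds concern the worst class with a given entropy, and they do not establish optimality for any particular network architecture. We report no experiments.
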